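\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\const}[1]{\mathsf{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\title{On the PIR Capacity of MDS-PIR Capacity-Achieving Codes With
Noncolluding Nodes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private information retrieval (PIR) from $n$ noncolluding nodes
that store $f$ independent, uniformly distributed files using an $[n,k]$
linear code. Lin, Kumar, Rosnes, and Graell i Amat showed that if some family
of information sets covers all coordinates equally often, then the PIR
capacity is $(1+k/n+\cdots+(k/n)^{f-1})^{-1}$, as it is for maximum distance
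separable (MDS) codes. We give a short, self-contained proof of both
directions. Achievability follows from a new protocol in which a query is one
random subset per file and a response is an array of sums with a box of zeros
left out. It meets the capacity exactly, over any finite field and with a
fixed download. The converse is a three-line entropy estimate followed by an
average.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.}
\cite{Chor}, asks how a user can fetch a file from a set of storage nodes while
hiding from each node which file it wants. The largest possible ratio of file
size to download is called the PIR capacity. For noncolluding nodes, it was
found by Sun and Jafar \cite{SunJafar} when the files are replicated, and by
Banawan and Ulukus \cite{BanawanUlukus} when the distributed storage system
(DSS) uses a maximum distance separable (MDS) code. The latter value is known
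as the \emph{MDS-PIR capacity}.

Kumar \emph{et al.} \cite{Kumar} attained the same rate with a larger class of
linear codes, the \emph{MDS-PIR capacity-achieving} codes, which includes
cyclic and Reed--Muller codes. Lin \emph{et al.} \cite[Thm.~4]{Lin} then proved
that this rate is the capacity for every code in the class. Their proof takes
achievability from Protocol~1 of \cite{Kumar}, which schedules desired and
undesired symbols over several repetitions of several rounds, each round
supplying side information for the next. Their converse combines two entropy
identities, whose proofs are referred to other papers, with Shearer's lemma.
The later work \cite{Obead} also uses Shearer's lemma, and Han's inequality
plays the same part in the MDS case \cite{XuZhang}.

In this paper, we prove the theorem of Lin \emph{et al.} in full, using only
linear algebra and the basic rules of entropy. The main simplification is in
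the achievability part, where a single formula replaces the schedule of
Protocol~1. Each node adds its symbols into an $f$-dimensional array, with one
axis per file. The cells that stay empty form a box, and the volume of this box
gives the capacity. In the converse, we follow the sum of the entropies of the
single responses instead of their joint entropy. Privacy applies to this sum
directly, and Shearer's lemma is not needed.

Several ingredients are borrowed. Making the interference a codeword, to be
decoded from the nodes that return it alone, is an idea found in
\cite{Tajeddine,BanawanUlukus,Kumar}. The protocols closest to ours are those
of Tian \emph{et al.} \cite{Tian} for replication and of Zhou \emph{et al.}
\cite{Zhou} and Zhu \emph{et al.} \cite{Zhu} for MDS codes. From them we take
the ideas of varying only the desired file's part of the query from node to
node, and of not sending sums known to be zero. The constructions in
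\cite{Zhou,Zhu} rely on the MDS property and meet the capacity in expected
download. What we add is the box arrangement, which needs only the given
information sets and has a fixed download. Our converse shortens the usual one:
it keeps the file-by-file recursion of \cite{SunJafar} and the conditional
independence argument of \cite{BanawanUlukus}. To our recollection, a recursion
for the same sum of entropies appears for MDS codes in \cite{Zhou}, and we
claim no priority for that device.

\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

Let $\Nat{a}\triangleq\{1,\ldots,a\}$, with $\Nat{0}=\emptyset$. Entropy
$\HH(\cdot)$ is measured in $q$-ary units. Throughout, $\set{C}$ is an $[n,k]$
linear code over $\GF(q)$ with generator matrix $\bm{G}$. A $k$-subset
$\set{I}\subseteq\Nat{n}$ is an \emph{information set} when the columns of
$\bm{G}$ indexed by $\set{I}$ form an invertible matrix $\bm{G}|_{\set{I}}$.
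A codeword is then determined by its entries on $\set{I}$.

\subsection{System Model}

The model is that of \cite{Lin}. The files $\bm{X}^{(1)},\ldots,\bm{X}^{(f)}$
are independent, uniformly distributed $\beta\times k$ matrices over $\GF(q)$,
so each has entropy $\const{L}\triangleq\beta k$. The number $\beta$ of rows,
or \emph{stripes}, is a parameter of the protocol. The first $j$ files together
are written $\bm{X}^{\Nat{j}}$. For every $j\in\Nat{f}$, node $l\in\Nat{n}$
holds column $l$ of $\bm{C}^{(j)}\triangleq\bm{X}^{(j)}\bm{G}$.

\subsection{Privacy Model}

A user who wants file $m$ draws queries $Q^{(m)}=(Q^{(m)}_1,\ldots,Q^{(m)}_n)$
independently of the files. Node $l$ computes its response $A^{(m)}_l$
deterministically from $Q^{(m)}_l$ and its own content. We put
$A^{(m)}=(A^{(m)}_1,\ldots,A^{(m)}_n)$.

\begin{definition}
Such a scheme is a \emph{PIR protocol} for noncolluding nodes if it has the
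following two properties.
\begin{itemize}
\item \emph{Privacy:} for each $l$, the distribution of
$(Q^{(m)}_l,A^{(m)}_l,\bm{X}^{\Nat{f}})$ is the same for all $m$.
\item \emph{Recovery:} $\HH(\bm{X}^{(m)}\mid A^{(m)},Q^{(m)})=0$ for all $m$.
\end{itemize}
\end{definition}

\subsection{PIR Rate and Capacity}

\begin{definition}
A protocol that downloads $\const{D}$ symbols has \emph{PIR rate}
$\const{R}\triangleq\const{L}/\const{D}$. The \emph{PIR capacity} is the
supremum of $\const{R}$ over all $\beta$ and all PIR protocols.
\end{definition}

The converse uses only that
\begin{equation}
  \const{D}\geq\sum_{l=1}^n\HH\bigl(A^{(m)}_l\bigm|Q^{(m)}_l\bigr).
  \label{eq:download}
\end{equation}
It therefore also covers the expected download when response lengths depend on
the queries, as well as the convention $\const{D}=\sum_l\HH(A^{(m)}_l)$ of
\cite[App.~A]{Lin}. Our protocol has responses of fixed length, so its rate is
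achievable under each of these conventions.

The MDS-PIR capacity is
\begin{equation}
  \const{C}^{[n,k]}_f\triangleq
  \biggl[1+\frac{k}{n}+\cdots+\Bigl(\frac{k}{n}\Bigr)^{f-1}\biggr]^{-1},
\end{equation}
which equals $(1-k/n)/(1-(k/n)^f)$ when $k<n$.

\subsection{MDS-PIR Capacity-Achieving Codes}

The next definition is from \cite{Kumar,Lin}, where the sets $\set{I}_i$ are
given as the row supports of a $\nu\times n$ binary matrix.

\begin{definition}
\label{def:codes}
The code $\set{C}$ is \emph{MDS-PIR capacity-achieving} if there are sets
$\set{I}_1,\ldots,\set{I}_\nu\subseteq\Nat{n}$, not necessarily distinct and
each containing an information set, such that every coordinate lies in exactly
$\kappa$ of them, where $\kappa/\nu=k/n$.
\end{definition}

These $\nu$ sets have size at least $k$ each and total size $\kappa n=\nu k$.
Hence, every $\set{I}_i$ is itself an information set.

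\section{PIR Capacity for MDS-PIR Capacity-Achieving Codes}

The result to be proved is \cite[Thm.~4]{Lin}.

\begin{theorem}
\label{thm:capacity}
Let $f$ files be stored on $n$ noncolluding nodes with an $[n,k]$ MDS-PIR
capacity-achieving code. Then the PIR capacity is $\const{C}^{[n,k]}_f$, and
some protocol attains it.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:capacity}.
\end{IEEEproof}

The theorem holds for every $q$ and every $f\geq1$. Its upper bound applies to
all PIR protocols, including nonlinear and asymmetric ones.

\section{A Simple Capacity-Achieving Protocol}

In this section, $\set{C}$ is as in Definition~\ref{def:codes} and $k<n$, so
that $\kappa<\nu$. We show the idea on a small code before giving the general
rule.

\subsection{A Motivating Example}

\begin{table*}[t]
\centering
\caption{Responses in Example~\ref{ex:parity}. Dots mark the box of cells that
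are not sent}
\label{tab:example}
\begin{tabular}{ccc}
\toprule
Node 1 & Node 2 & Node 3\\
\midrule
$\begin{pmatrix}
\bm{a}_{1,1}&\bm{a}_{2,1}&\bm{a}_{3,1}+\bm{z}_{1,1}\\
\cdot&\cdot&\bm{z}_{2,1}\\
\cdot&\cdot&\bm{z}_{3,1}
\end{pmatrix}$
&
$\begin{pmatrix}
\cdot&\cdot&\bm{z}_{1,2}\\
\bm{a}_{1,2}&\bm{a}_{2,2}&\bm{a}_{3,2}+\bm{z}_{2,2}\\
\cdot&\cdot&\bm{z}_{3,2}
\end{pmatrix}$
&
$\begin{pmatrix}
\cdot&\cdot&\bm{z}_{1,3}\\
\cdot&\cdot&\bm{z}_{2,3}\\
\bm{a}_{1,3}&\bm{a}_{2,3}&\bm{a}_{3,3}+\bm{z}_{3,3}
\end{pmatrix}$\\
\bottomrule
\end{tabular}
\end{table*}

\begin{example}
\label{ex:parity}
Take the $[3,2]$ single parity-check code with
$\set{I}_i=\Nat{3}\setminus\{i\}$, so $\nu=3$ and $\kappa=2$. Let $f=2$ and
$\beta=9$, and cut each coded file into three blocks of three rows. A query
names two blocks of each file. Suppose that the user wants file~1, and names to
node $l$ the blocks $\Nat{3}\setminus\{l\}$ of file~1 and the blocks $\{1,2\}$
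of file~2.

Let $\bm{a}_{r,l}$ be the pair of symbols that node $l$ holds in row $r$ of the
two named blocks of file~1, and define $\bm{z}_{r,l}$ likewise for file~2. The
node adds the pairs $\bm{a}_{r,l}$ to one row of a $3\times3$ array and the
pairs $\bm{z}_{r,l}$ to one column. The row and the column are indexed by the
blocks that were \emph{not} named. The node returns the five occupied cells,
shown in Table~\ref{tab:example}.

The only interference at node $l$ is $\bm{z}_{l,l}$, and the parity check gives
it from the same cell at the other two nodes. The user thus learns block $i$ of
file~1 on $\set{I}_i$ for every $i$, and hence the whole file. The rate is
$18/30=\const{C}^{[3,2]}_2$. For privacy, the blocks are named at random, so
that each node sees two independent uniform $2$-subsets of $\Nat{3}$.
\end{example}

\subsection{The Box Protocol}

Put $b\triangleq(\nu-\kappa)\nu^{f-1}$ and $\beta\triangleq\nu b$, and cut each
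$\bm{C}^{(j)}$ into $\nu$ \emph{blocks} of $b$ rows. A \emph{cell} is a tuple
$\bm{u}=(u_1,\ldots,u_f)\in\Nat{\nu}^f$.

For a file index $j$ and a $\kappa$-subset $\set{S}\subseteq\Nat{\nu}$, exactly
$b$ cells have $u_j\notin\set{S}$. If $\bm{u}$ is the $r$-th of them in
lexicographic order, let $\bm{Y}^{(j)}_{\set{S}}(\bm{u})$ be the
$\kappa\times n$ matrix that lists row $r$ of each block $i\in\set{S}$ of
$\bm{C}^{(j)}$, in increasing order of $i$. On the other cells, set
\begin{equation}
  \bm{Y}^{(j)}_{\set{S}}(\bm{u})\triangleq\bm{0}\qquad(u_j\in\set{S}).
  \label{eq:zero}
\end{equation}

\emph{Responses.} A query is a tuple $(\set{S}_1,\ldots,\set{S}_f)$ of
$\kappa$-subsets of $\Nat{\nu}$. Node $l$ returns column $l$ of
\begin{equation}
  \sum_{j=1}^f\bm{Y}^{(j)}_{\set{S}_j}(\bm{u})
  \label{eq:response}
\end{equation}
for every cell $\bm{u}$ outside the box
$\set{S}_1\times\cdots\times\set{S}_f$.

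\emph{Queries.} To retrieve file $m$, the user draws, independently and
uniformly, a $\kappa$-subset $\set{S}_j$ for each $j\neq m$ and a permutation
$\pi$ of $\Nat{\nu}$. All nodes receive the same sets $\set{S}_j$, $j\neq m$.
In position $m$, node $l$ receives
\begin{equation}
  \set{S}_{m,l}\triangleq\{i\in\Nat{\nu}\colon l\in\set{I}_{\pi(i)}\}.
  \label{eq:query}
\end{equation}

\begin{theorem}
\label{thm:box}
For an $[n,k]$ MDS-PIR capacity-achieving code with $k<n$, the box protocol is
a PIR protocol for noncolluding nodes. Every node sends exactly
$\kappa(\nu^f-\kappa^f)$ symbols, and the PIR rate is $\const{C}^{[n,k]}_f$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:box}.
\end{IEEEproof}

\section{Comparison With the Earlier Proof}

Table~\ref{tab:comparison} lists what each proof requires. In Protocol~1 of
\cite{Kumar}, the desired file is treated differently from the others, and
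symmetry between the files has to be restored round by round and then verified.
In \eqref{eq:response}, all files follow the same rule from the outset, and the
interference is removed in each cell separately.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:capacity}}
\label{tab:comparison}
\begin{tabular}{@{}p{0.17\columnwidth}p{0.39\columnwidth}p{0.33\columnwidth}@{}}
\toprule
 & Proof in \cite{Kumar,Lin} & Present proof\\
\midrule
Protocol & Two interference matrices, $\kappa$ repetitions of $f$ rounds
 & The sum \eqref{eq:response}\\[1mm]
Privacy & Interleaving, shuffling, and a count for every set of files
 & Each query is uniform\\[1mm]
Download & Binomial sums over the rounds & Volume of a box\\[1mm]
Converse & Eight-step chain with Shearer's lemma, and a separate step for the
 first file
 & Three-step chain and an average, the same for all files\\
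\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Although Theorem~\ref{thm:capacity} does not need it, the box protocol can be
run with fewer than the $\nu^f$ stripes of Protocol~1. For $f\geq2$, keep only
the cells with $u_1+\cdots+u_f\equiv0\pmod{\nu}$ and take
$b=(\nu-\kappa)\nu^{f-2}$. The proofs of privacy and recovery are unchanged.
Exactly $\kappa^{f-1}$ cells have $u_j\in\set{S}_j$ for all $j\neq m$, and each
of them is omitted by the $k$ nodes in $\set{I}_{\pi(u_m)}$. The total download
is thus always
$\kappa(n\nu^{f-1}-k\kappa^{f-1})=n\kappa(\nu^f-\kappa^f)/\nu$. Both
$\const{D}$ and $\beta$ have been divided by $\nu$, so the same rate is reached
with $\beta=(\nu-\kappa)\nu^{f-1}$.
\end{remark}

\section{Conclusion}

We gave an elementary proof that, with noncolluding nodes, every MDS-PIR
capacity-achieving code has PIR capacity $\const{C}^{[n,k]}_f$. The even cover
by information sets drives both directions: shuffling the sets gives private
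queries, and averaging over them gives the converse.

\appendices

\section{Proof of Theorem~\ref{thm:capacity}}
\label{app:capacity}

For $k<n$, the rate is attained by Theorem~\ref{thm:box}. For $k=n$, it equals
$1/f$ and is attained by downloading everything.

For the converse, take any PIR protocol and, for $0\leq j\leq f$, define
\begin{equation*}
  h_{j,l}\triangleq\HH\bigl(A^{(m)}_l\bigm|Q^{(m)}_l,\bm{X}^{\Nat{j}}\bigr),
  \qquad
  T_j\triangleq\sum_{l=1}^n h_{j,l}.
\end{equation*}
By privacy, these numbers do not depend on $m$. Moreover, $h_{j,l}$ is
unchanged if we condition on all of $Q^{(m)}$. Indeed, the files are
independent of $Q^{(m)}$, so the distribution of
$(A^{(m)}_l,\bm{X}^{\Nat{f}})$ given $Q^{(m)}$ depends only on $Q^{(m)}_l$.

Fix $m\in\Nat{f}$ and write $Q=Q^{(m)}$ and $A=A^{(m)}$. For every information
set $\set{I}$,
\begin{align}
  T_{m-1}
  &\geq\HH\bigl(A\bigm|Q,\bm{X}^{\Nat{m-1}}\bigr)\label{eq:step1}\\
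  &=\const{L}+\HH\bigl(A\bigm|Q,\bm{X}^{\Nat{m}}\bigr)\label{eq:step2}\\
  &\geq\const{L}+\sum_{l\in\set{I}}h_{m,l}.\label{eq:step3}
\end{align}
Step \eqref{eq:step1} is subadditivity. Both sides of \eqref{eq:step2} equal
$\HH(A,\bm{X}^{(m)}\mid Q,\bm{X}^{\Nat{m-1}})$, the left by recovery and the
right by the chain rule and independence. For \eqref{eq:step3}, discard the
responses outside $\set{I}$. Given $(Q,\bm{X}^{\Nat{m}})$, the matrices
$\bm{X}^{(j)}\bm{G}|_{\set{I}}$, $j>m$, have jointly independent uniform
entries, because $\bm{G}|_{\set{I}}$ is invertible. The responses of the nodes
in $\set{I}$ are functions of disjoint sets of these entries. They are
therefore conditionally independent, and their conditional entropies add.

Now average over $\set{I}=\set{I}_1,\ldots,\set{I}_\nu$. Each node lies in a
fraction $\kappa/\nu=k/n$ of these sets, so
\begin{equation*}
  T_{m-1}\geq\const{L}+\frac{k}{n}\,T_m,\qquad m\in\Nat{f}.
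\end{equation*}
Together with \eqref{eq:download} and $T_f\geq0$, this gives
\begin{equation*}
  \const{D}\geq T_0\geq\const{L}\sum_{j=0}^{f-1}\Bigl(\frac{k}{n}\Bigr)^j,
\end{equation*}
that is, $\const{R}\leq\const{C}^{[n,k]}_f$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:box}}
\label{app:box}

\emph{Privacy.} The set $\set{S}_{m,l}$ is the preimage under $\pi$ of the
fixed $\kappa$-subset $\{i\colon l\in\set{I}_i\}$, so it is a uniform
$\kappa$-subset. Whatever $m$ is, node $l$ thus receives $f$ independent
uniform $\kappa$-subsets, independent of the files. The response rule does not
involve $m$, and privacy follows.

\emph{Recovery.} By \eqref{eq:zero}, the sum \eqref{eq:response} is zero on the
cells that a node omits. Hence, for every node $l$ and every cell $\bm{u}$, the
user knows column $l$ of
\begin{equation*}
  \bm{Y}^{(m)}_{\set{S}_{m,l}}(\bm{u})+\bm{Z}(\bm{u}),
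  \quad\text{where }
  \bm{Z}(\bm{u})\triangleq\sum_{j\neq m}\bm{Y}^{(j)}_{\set{S}_j}(\bm{u}).
\end{equation*}
The matrix $\bm{Z}(\bm{u})$ does not depend on $l$, and its rows are codewords.
For $l\in\set{I}_{\pi(u_m)}$ we have $u_m\in\set{S}_{m,l}$, so the first term
vanishes by \eqref{eq:zero}. The user thus knows $\bm{Z}(\bm{u})$ on an
information set, and therefore entirely.

Subtracting $\bm{Z}(\bm{u})$ in every cell leaves column $l$ of each block
$i\in\set{S}_{m,l}$ of $\bm{C}^{(m)}$. By \eqref{eq:query}, every block $i$ is
then known on the information set $\set{I}_{\pi(i)}$, which determines
$\bm{X}^{(m)}$. The decoder needs only the responses and the queries, since
$\set{I}_{\pi(i)}=\{l\colon i\in\set{S}_{m,l}\}$.

\emph{Rate.} A node sends $\kappa$ symbols for each of the $\nu^f-\kappa^f$
cells outside its box. As $k\nu=n\kappa$,
\begin{align*}
  \const{R}=\frac{k\nu b}{n\kappa(\nu^f-\kappa^f)}
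  &=\frac{(\nu-\kappa)\nu^{f-1}}{\nu^f-\kappa^f}\\
  &=\frac{1-k/n}{1-(k/n)^f}=\const{C}^{[n,k]}_f.
  \tag*{$\blacksquare$}
\end{align*}

\end{document}
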